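# Lower Bounds for Data Placement under Changing Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Baev and Rajaraman gave a constant-factor approximation algorithm for placing copies of uniform-length objects in the caches of a metric network, and suggested recomputing the placement as demands change. We show that no constant factor can be maintained while rewriting few copies. On a path of $N$ unit caches, there is a sequence of single demand changes on which every algorithm that writes at most $r\ge 1$ copies per change, on average, has approximation ratio $\Omega(\sqrt{\log N/\log(2r)})$. The bound needs no complexity assumption, and it holds for randomized algorithms that know the whole sequence in advance.

We complement this with upper bounds. Let $N$ bound the number of nodes, the total capacity, and the total integer demand. For tree networks in which each object has at most one requester at a time, a randomized online algorithm matches the lower bound for $\log^4N\le r\le N$, against an oblivious adversary. For arbitrary metric networks and any number of requesters, a constant factor can be maintained with $O(N^{\epsilon})$ amortized writes per change, for every fixed $\epsilon>0$. Thus $N^{\Omega(1)}$ writes per change are both necessary and sufficient for a constant factor.

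## 1 Introduction

Suppose that a group of cooperating caches holds a good placement of a collection of objects, and that one node changes its demand for one object. We would like to restore a good placement by rewriting a few copies. When the caches are full, however, a new copy evicts an old one, which needs space elsewhere, and the optimal placement may change along a long chain of caches. An approximate placement can skip the chain by sending one object directly to its far end. One might hope that such shortcuts, with occasional reorganization, always keep the access cost within a constant factor of the optimum.

The question arises from the work of Baev and Rajaraman [1], who gave a $20.5$-approximation algorithm for the static *data placement* problem. In Section 5.1 of that paper, they propose periodic recomputation for demands that change at a moderate rate, and extend their algorithm to charge for realizing the new placement. That extension approximates the sum of the access and realization costs of a single step. It leaves open how much copying is needed to keep the access cost itself near the optimum over time. This paper shows that the amount is polynomial in the size of the network.

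**Overview of the model.** The network, the capacities, and the access cost are those of [1], with objects of uniform length. An *update* changes the demand of one node for one object. The *recourse* of an algorithm is the average number of copies that it writes per update. The parameter $N$ bounds the number of nodes, the total capacity, and the total demand, and demands are integers. An object is *private* if at most one node requests it at any time, and *shared* otherwise.

**Overview of our results.** Our main result, proved in Section 3, is that recourse $r$ forces an approximation ratio of
$$\Omega\left(\sqrt{\frac{\log N}{\log (2r)}}\right).$$
In particular, a constant ratio $\rho$ requires recourse $N^{\Omega(1/\rho^2)}$. The example uses a path, unit caches, private objects, and demands in $\{0,1\}$. It can be placed in any connected unweighted graph, with the diameter in the role of $N$. It is one fixed sequence of updates, so neither computing power nor knowledge of the future helps.

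The square root is not an artifact of the proof. For private objects in trees, Section 4 gives a randomized online algorithm with ratio $O(\sqrt{\log N/\log r})$ whenever $\log^4N\le r\le N$. Its main ingredient is a decomposition of a flow by random quantiles.

Section 5 contains three extensions.

- The asymptotic lower bound survives if the algorithm may store one extra object at every node. This is the augmentation that [1] uses for non-uniform lengths.
- For private objects in arbitrary networks and any positive integer $L$, ratio $O(L)$ is achievable with recourse $O(LN^{1/L}\log N)$.
- For shared objects in arbitrary networks, ratio $O(5^L)$ is achievable with the same recourse.

The last two bounds do not match the lower bound in their dependence on $L$. They do show that recourse $O(N^\epsilon)$ suffices for a constant ratio.

**Related work.** The static ratio of [1] has been improved to $10$ [2], to $8$ [16], and recently to $1+2e$ [6]. For the closely related $k$-median problem, a constant ratio can be maintained under insertions and deletions with recourse polylogarithmic in the input size and aspect ratio [4]. Our lower bound shows that this does not extend to data placement.

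With private objects and unit demands, our problem is metric bipartite matching with fixed servers and with clients that arrive and depart. If clients only arrive, a constant ratio with logarithmic recourse is possible on the line, as shown by Gupta, Krishnaswamy, and Sandeep [9] and by Megow and Nölke [13]. Our example shows that departures make this impossible. For arrivals and departures in general metrics, [9] gives a randomized algorithm with logarithmic ratio and recourse logarithmic in the aspect ratio. Section 4 improves the ratio on trees, with polylogarithmic recourse.

Goranci et al. [8] maintain an $O(1/\epsilon)$-approximate bichromatic matching in the plane with update time about $N^\epsilon$, and give a linear lower bound for ratios below $2$. Our result shows that polynomial update time is necessary for every constant ratio if the matching is stored explicitly. Bhore, Filtser, and Tóth [5] prove a lower bound of $\Omega(\log N/(r\log r))$ for online non-bipartite matching with recourse $r$. We know of no earlier superconstant lower bound for metric matching that tolerates arbitrary polylogarithmic recourse.

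The closest argument to ours is the $\Omega(\sqrt{\log N})$ lower bound of Peserico and Scquizzato [14] for online matching on the line without recourse. We borrow its accounting: the algorithm pays once at every distance scale, while the optimum pays only the square root of the number of scales. Their proof relies on irrevocable decisions made without knowledge of the future. We instead make each scale oscillate at its own rate. The use of geometrically spaced time scales in dynamic lower bounds goes back to Fredman and Saks [7].

## 2 Problem definition

The network is a set of $n$ nodes with a metric $dist$. Node $v$ has an integer capacity $Size(v)$, which we view as that many *slots*, each able to hold one object. A *demand function* $d$ gives a nonnegative integer $d(j,\alpha)$ for each node $j$ and object $\alpha$. We call the pair $(j,\alpha)$ an *entry*.

A *placement* $P$ assigns objects to slots. It must contain a copy of every object with positive demand, and we assume that the total capacity always permits this. Its cost is
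$$cost(P,d)=\sum_{(j,\alpha):\,d(j,\alpha)>0} d(j,\alpha)\cdot\min\{dist(j,v): v\text{ stores }\alpha\text{ in }P\}.$$
The least possible cost is $OPT(d)$. The number $N\ge2$ bounds $n$, the total capacity, and the total demand at any time. Logarithms are to base $2$.

Initially all demands are zero and all slots are empty. After each update the algorithm outputs a placement. Putting a copy into a slot is a *write*, and discarding a copy is free. The algorithm has *recourse* $r$ if it makes at most $rU$ writes on every sequence of $U$ updates. It has *ratio* $\rho$ if its cost after every update is at most $\rho\cdot OPT(d)$. For a randomized algorithm, both quantities are expectations, and the sequence is fixed independently of the random choices.

We use the following terms for flows. An *imbalance* is an integer vector $h$ on the nodes whose coordinates sum to zero. A *shift* adds $1$ to one coordinate and subtracts $1$ from another. A *routing* of $h$ is a multiset of arcs between nodes in which out-degree minus in-degree equals $h(v)$ at every node $v$. Its cost is the total length of its arcs, and $\|h\|$ denotes the least cost of a routing. Clearly $\|h\pm h'\|\le\|h\|+\|h'\|$.

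By the triangle inequality, some optimal routing sends its arcs directly from positive to negative coordinates. Hence a sum of $t$ shifts has an optimal routing with at most $t$ arcs. Also, if $h$ counts a set of requests minus an equally large set of slots, then $\|h\|$ is the least cost of a perfect matching between the two sets.

## 3 Hardness of maintaining a placement

This section proves our main result.

THEOREM 1. *Let $r$ and $L$ be positive integers. Let the network be a connected graph with unit edge lengths, unit capacities, and diameter at least $4(64r)^L$. There is a sequence of updates, with private objects and demands in $\{0,1\}$, on which every algorithm with recourse $r$ has ratio at least $\sqrt{L/72}$. This holds even if the algorithm is randomized and knows the sequence in advance.*

On a path of $N$ nodes, taking the largest admissible $L$ gives ratio $\Omega(\sqrt{\log N/\log (2r)})$. Taking instead $L=\lfloor72\rho^2\rfloor+1$ shows that ratio $\rho\ge1$ requires recourse $\Omega(N^{1/(73\rho^2)})$.

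The example superposes $L$ waves of flow with very different wavelengths. The optimum benefits from cancellation among the waves. A long wave can be reversed with few updates, and we reverse it so often that the algorithm cannot afford to follow it by changing short assignments. The algorithm therefore pays for each wave separately.

**3.1 The waves.** Set
$$K=64r,\qquad \Delta=4K^L,\qquad \ell_i=K^i,\qquad p_i=K^{L-i}\qquad(0\le i\le L).$$
For $1\le i\le L$ and integers $0\le x<\Delta$, define
$$w_i(x)=\begin{cases}1&\text{if } x\bmod 4\ell_i\in[\ell_i/2,\,3\ell_i/2),\\-1&\text{if } x\bmod 4\ell_i\in[5\ell_i/2,\,7\ell_i/2),\\0&\text{otherwise.}\end{cases}$$
Put $w_i(-1)=w_i(\Delta)=0$. For $0\le x\le\Delta$, let
$$f_i(x)=w_i(x)-w_i(x-1),\qquad g_i(x)=\sum_{0\le y<x}w_i(y).$$

LEMMA 3.1. *The following hold.*

*(i) The function $f_i$ takes each of the values $1$ and $-1$ at exactly $2p_i$ points and is zero elsewhere. The supports of $f_1,\dots,f_L$ are disjoint.*

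*(ii) The sum $\sum_xw_i(x)w_j(x)$ equals $\Delta/2$ if $i=j$, and $0$ otherwise.*

*(iii) We have $0\le g_i(x)\le\ell_i$ and $|g_i(x+1)-g_i(x)|\le1$.*

**Proof:** The wave $w_i$ has $p_i$ periods, in each of which $f_i$ takes the nonzero values $1,-1,-1,1$. These occur at the odd multiples of $\ell_i/2$. For $j>i$, the support of $f_j$ consists of multiples of $\ell_i$. This proves (i).

Each wave is nonzero at half of the $\Delta$ points. For $j>i$, the support of $w_j$ is a union of intervals of length $\ell_j$ on which $w_j$ is constant. Since $4\ell_i$ divides $\ell_j$, the wave $w_i$ sums to zero on each such interval. This proves (ii). Part (iii) is immediate from the definition. ■

**3.2 The sequence of updates.** Fix a shortest path $v_0,\dots,v_\Delta$ in the network. Let $T\ge n$ be a multiple of $2p_1$. The sequence passes through *checkpoints* $\tau=0,\dots,T-1$. The sign of wave $i$ at checkpoint $\tau$ is
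$$\sigma_i(\tau)=(-1)^{\lfloor\tau/p_i\rfloor}.$$

There are $n$ objects. At a checkpoint, each object is requested by exactly one node, with demand $1$. Node $v_x$ requests
$$1+\sum_{i=1}^L\sigma_i(\tau)f_i(x)$$
objects, and every node off the path requests one. By Lemma 3.1(i), these numbers lie in $\{0,1,2\}$ and sum to $n$.

The first checkpoint is reached by $n$ updates. When $\sigma_i$ changes, $2p_i$ nodes with two requests pass them to $2p_i$ nodes with none. This makes $4p_i$ *transfers*, each consisting of an update that removes a demand followed by one that creates it. The sign $\sigma_i$ changes fewer than $T/p_i$ times. The whole sequence therefore has at most $4LT$ transfers and at most $n+8LT\le9LT$ updates.

LEMMA 3.2. *At every checkpoint, the optimal cost is at most $\Delta\sqrt{L/2}$.*

**Proof:** Send $F(x)=\sum_i\sigma_i(\tau)w_i(x)$ units from $v_x$ to $v_{x+1}$, where a negative amount travels in the opposite direction. The net outflow at each node is its number of requests minus one. Hence the optimum is at most $\sum_x|F(x)|$. By Lemma 3.1(ii), $\sum_xF(x)^2=L\Delta/2$, and the Cauchy–Schwarz inequality gives the claim. ■

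**3.3 Charging each wave.** At a checkpoint there are $n$ requested objects and $n$ slots. Thus every object has exactly one copy and every slot is full. Describe the placement by the set $A_\tau$ of *links* $e=(\alpha,a,b)$, where node $a$ requests $\alpha$ and node $b$ stores it. The length of this link is $|e|=dist(a,b)$.

For a node $v$, let $\phi_i(v)=g_i(\min\{dist(v_0,v),\Delta\})$. For a link $e=(\alpha,a,b)$, let $\gamma_i(e)=\phi_i(b)-\phi_i(a)$. Lemma 3.1(iii) gives
$$|\gamma_i(e)|\le\min\{|e|,\ell_i\}.\tag{3.1}$$

LEMMA 3.3. *For every $i$ and $\tau$, we have $\sum_{e\in A_\tau}\gamma_i(e)=\sigma_i(\tau)\Delta/2$.*

**Proof:** The coefficient of $\phi_i(v)$ in the sum is one minus the number of requests at $v$. Summation by parts therefore gives
$$\sum_{e\in A_\tau}\gamma_i(e)=-\sum_j\sigma_j(\tau)\sum_{x=0}^{\Delta}f_j(x)g_i(x)=\sum_j\sigma_j(\tau)\sum_{x=0}^{\Delta-1}w_j(x)w_i(x).$$
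Now apply Lemma 3.1(ii). ■

The next lemma shows that following all the signs requires either a large total length or many changes.

LEMMA 3.4. *Let $A_0,\dots,A_{T-1}$ be any finite sets of links. Put $C=\sum_\tau\sum_{e\in A_\tau}|e|$ and $Z=\sum_{\tau=0}^{T-2}|A_\tau\oplus A_{\tau+1}|$, where $\oplus$ denotes symmetric difference. Then*
$$\sum_{i=1}^L\sum_{\tau=0}^{T-1}\sigma_i(\tau)\sum_{e\in A_\tau}\gamma_i(e)\ \le\ 3C+\frac{Z\Delta}{2K}.$$

**Proof:** Call a link $e$ *long for $i$* if $|e|>\ell_{i-1}$, and *short for $i$* otherwise. We bound the two kinds of terms separately.

Suppose that $e$ is long for some index, and let $q$ be the largest such index. By (3.1),
$$\sum_{i\le q}|\gamma_i(e)|\le|e|+\sum_{i<q}\ell_i\le|e|+2\ell_{q-1}\le3|e|.$$
Thus the long terms contribute at most $3C$.

Let $S_i(\tau)$ be the sum of $\gamma_i(e)$ over the links of $A_\tau$ that are short for $i$. The partial sums $E_i(\tau)=\sigma_i(0)+\dots+\sigma_i(\tau)$ lie in $[0,p_i]$. Moreover $E_i(T-1)=0$, because $2p_i$ divides $T$. Hence
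$$\sum_{\tau=0}^{T-1}\sigma_i(\tau)S_i(\tau)=\sum_{\tau=0}^{T-2}E_i(\tau)\bigl(S_i(\tau)-S_i(\tau+1)\bigr)\le\sum_{\tau=0}^{T-2}\ \sum_{\substack{e\in A_\tau\oplus A_{\tau+1}\\ e\text{ short for }i}}p_i|e|.$$
Sum this over $i$. If $q$ is the smallest index for which $e$ is short, each occurrence of $e$ in a symmetric difference is charged
$$\sum_{i\ge q}p_i|e|\le2p_q\ell_{q-1}=2K^{L-1}=\frac{\Delta}{2K}.$$
There are $Z$ occurrences in all. ■

**Proof of Theorem 1:** Let $W$ be the number of writes. The link of an object changes between two checkpoints only if the object is transferred or written. Therefore $Z\le2(4LT+W)$. Since $\mathbf E[W]\le9rLT$, we have
$$\mathbf E[Z]\le26rLT\le KLT/2.$$
By Lemma 3.3, the left side in Lemma 3.4 equals $LT\Delta/2$. Taking expectations yields $\mathbf E[C]\ge LT\Delta/12$.

The quantity $C$ is the sum of the algorithm's costs at the checkpoints. At some checkpoint, the expected cost is therefore at least $L\Delta/12$. By Lemma 3.2, the ratio is at least $(L/12)/\sqrt{L/2}=\sqrt{L/72}$. ■

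## 4 A tight upper bound for private objects in trees

In this section, the metric is the shortest-path metric of a tree on the nodes, with positive edge lengths. The algorithm has four steps.

1. We group the requests into classes of nearly equal demand and reserve slots for each class. This gives one imbalance per class, which changes by at most two shifts per update. The loss in cost is a factor of $6$.
2. We represent a flow on a path by arcs of $L$ different scales. Few arcs change in an update, and the expected loss is a factor of $8\sqrt L$.
3. We extend the representation to trees by splitting the tree into paths.
4. We turn the routing of each class into an assignment of objects to slots, with no loss in cost.

THEOREM 2. *For private objects in a tree network and every positive integer $L$, there is a randomized online algorithm with ratio $48\sqrt L$ that makes $O(LN^{1/L}\log^2N)$ writes in every update.*

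For $\log^4N\le r\le N$, take $L=\lceil4\log N/\log r\rceil$. The number of writes is then $O(r/\log r)$, which is at most $r$ for large $N$. Together with Theorem 1, this shows that the best ratio for private objects in trees is $\Theta(\sqrt{\log N/\log r})$ throughout this range.

Sections 4.1 through 4.4 describe the four steps. Steps 1 and 4 work in every metric. From now on, let $k=\lceil N^{1/L}\rceil$.

**4.1 Reserving slots.** A *request* is an object with positive demand, located at its requester. For a set $J$ of requests, consider the matchings of $J$ into the slots that have least total length, ignoring the demands. Number the slots, and break ties by minimizing the sum of $2^s$ over the slots $s$ used. This determines a unique set $S(J)$ of slots. The following nesting property is known from online matching [10, 11].

LEMMA 4.1. *If $J'$ is obtained by adding one request to $J$, then $S(J')$ is obtained by adding one slot to $S(J)$.*

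**Proof:** Let $M$ and $M'$ be optimal matchings for $J$ and $J'$. In $M\oplus M'$, the new request starts a path that ends at a slot of $S(J')\setminus S(J)$. Any other path component has a slot at both ends. Switching such a path in $M$ and in $M'$ gives matchings for $J$ and $J'$, with opposite changes in the lexicographic objective. The changes are nonzero because the sets of slots change. One of the two matchings would therefore improve, so there is no such path. ■

For $c\ge0$, let $J_c$ be the set of requests with demand at least $2^c$. It is empty for $c>\log N$. *Class $c$* consists of the requests $J_c\setminus J_{c+1}$ and the slots $S(J_c)\setminus S(J_{c+1})$. By Lemma 4.1, each class has as many slots as requests, and different classes have disjoint slots. Let $h_c(v)$ be the number of requests minus the number of slots of class $c$ at $v$.

LEMMA 4.2. *An update changes $O(1)$ requests and slots in each class, and changes each $h_c$ by at most two shifts. Moreover, $\sum_c2^{c+1}\|h_c\|\le6\,OPT(d)$.*

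**Proof:** Let $y_c$ be the imbalance of $J_c$ and $S(J_c)$, so that $h_c=y_c-y_{c+1}$. An update adds or removes at most one element of each $J_c$, and hence of each $S(J_c)$. This proves the first statement.

An optimal placement matches each $J_c$ into the slots, so the total length of that matching is at least $\|y_c\|$. For a single request, the sum of $2^c$ over the sets $J_c$ containing it is at most twice its demand. Thus $\sum_c2^c\|y_c\|\le2\,OPT(d)$, and
$$\sum_c2^{c+1}\|h_c\|\le\sum_c2^{c+1}\bigl(\|y_c\|+\|y_{c+1}\|\bigr)\le3\sum_c2^c\|y_c\|\le6\,OPT(d).\qquad■$$

**4.2 Routing on a path.** Consider an oriented path with at most $N$ edges, where edge $e$ has length $len(e)$ and carries an integer flow $F(e)$. Fix partitions $\Pi_0,\dots,\Pi_L$ of the edges into intervals, called *blocks*. The partition $\Pi_0$ has one block, and $\Pi_L$ consists of single edges. Each block of $\Pi_{i-1}$ is the union of at most $k$ blocks of $\Pi_i$, its *children*.

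Choose $\theta$ uniformly from $[1/4,3/4]$, once for the whole execution. For a block $B$ and an integer $z$, let $\pi_B(z)$ be the fraction of the length of $B$ on which $F\ge z$. Define the quantile
$$Q_B=\max\{z:\pi_B(z)\ge\theta\}.$$
Let $\mu_B=Q_B$ for the top block, and let $\mu_B=Q_B-Q_{B'}$ for a child $B$ of $B'$. For every block $B$, the routing has $|\mu_B|$ arcs between the two ends of $B$, directed according to the sign of $\mu_B$.

The numbers $\mu_B$ of the blocks containing an edge $e$ sum to $Q_{\{e\}}=F(e)$. Hence these arcs have the same net outflow as $F$ at every node. Decompositions by medians over nested intervals are familiar in harmonic analysis [12]. Here the random choice of the quantile is what yields the factor $\sqrt L$.

LEMMA 4.3. *Adding $1$ or $-1$ to $F$ on a prefix of the path inserts or deletes at most $kL+1$ arcs.*

**Proof:** Consider adding $1$; the other case is its reverse. Each $Q_B$ increases by $0$ or $1$. It increases by $1$ if $B$ lies inside the prefix, and by $0$ if $B$ is disjoint from it. Thus each $\mu_B$ changes by at most $1$. Apart from the top block, it changes only if the parent of $B$ has edges both inside and outside the prefix. Each partition has at most one such parent. ■

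LEMMA 4.4. *For each fixed $F$, the expected cost of the routing is at most $8\sqrt L\sum_elen(e)|F(e)|$.*

**Proof:** Choose an edge $e$ with probability proportional to its length, independently of $\theta$. Let $B_i$ be its block in $\Pi_i$. The expected cost, divided by the length of the path, is
$$\mathbf E\Bigl[|Q_{B_0}|+\sum_{i=1}^L|Q_{B_i}-Q_{B_{i-1}}|\Bigr].\tag{4.1}$$

We split this quantity over integer thresholds $z$. For $z\ge1$, let $X_i=\pi_{B_i}(z)$, and let $Y_i$ indicate the event $Q_{B_i}\ge z$, which is the event $X_i\ge\theta$. For $z\le0$, let $X_i=1-\pi_{B_i}(z)$, and let $Y_i$ indicate the event $Q_{B_i}<z$, which is the event $X_i>1-\theta$. Then (4.1) is the sum over $z$ of
$$\mathbf E\Bigl[Y_0+\sum_{i=1}^L|Y_i-Y_{i-1}|\Bigr].\tag{4.2}$$
The sum over $z$ of the constants $X_0$ is $\mathbf E|F(e)|$. It therefore suffices to bound (4.2) by $8\sqrt L\,X_0$.

The sequence $X_0,\dots,X_L$ is a martingale with values in $[0,1]$, so
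$$\sum_{i=1}^L\mathbf E(X_i-X_{i-1})^2=\mathbf E X_L^2-X_0^2\le X_0.$$
Let $I_i$ indicate that $\max\{X_{i-1},X_i\}\ge1/4$. Markov's inequality gives $\mathbf E I_i\le8X_0$.

Both $\theta$ and $1-\theta$ are uniform on $[1/4,3/4]$. Hence $\mathbf E Y_0\le2X_0$. Given $e$, the probability that $Y_i\ne Y_{i-1}$ is at most $2|X_i-X_{i-1}|I_i$. By the Cauchy–Schwarz inequality, (4.2) is at most
$$2X_0+2\sqrt{X_0}\sqrt{8LX_0}\le8\sqrt L\,X_0.\qquad■$$

**4.3 Routing on a tree.** We now apply the path construction to a heavy-path decomposition [15].

LEMMA 4.5. *In a tree, one can maintain a routing of an imbalance $h$ with expected cost at most $8\sqrt L\,\|h\|$, changing $O(kL\log N)$ arcs per shift.*

**Proof:** Root the tree. Let $F(e)$ be the sum of $h$ over the nodes below edge $e$, viewed as a flow toward the root. This flow routes $h$, and every routing has at least $|F(e)|$ arcs crossing $e$. Thus $\|h\|=\sum_elen(e)|F(e)|$.

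The heavy-path decomposition partitions the edges into paths so that any path from the root to a node meets $O(\log N)$ of them, each in a segment starting at its top. Apply Section 4.2 to each path. Lemma 4.4 bounds the cost. A shift adds $1$ to $F$ on one root path and subtracts $1$ on another, so Lemma 4.3 bounds the number of changes. ■

**4.4 From routings to placements.** Let $J$ and $S$ be equally large sets of requests and slots, and suppose that we maintain a routing of their imbalance.

LEMMA 4.6. *One can maintain a perfect matching between $J$ and $S$ whose total length is at most the cost of the routing. If a step inserts or deletes $q$ arcs, requests, and slots in total, then $O(q)$ requests receive a new slot.*

**Proof:** The *inputs* of a node are its requests and incoming arcs. Its *outputs* are its slots and outgoing arcs. The two sets have equal size, and we keep a pairing between them.

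Starting from a request, follow the pairings and arcs until a slot is reached. Since the pairings are bijections, these walks terminate, are arc-disjoint, and end at distinct slots. Match each request to the end of its walk. The triangle inequality bounds the total length.

After a step, keep every pair whose two members remain, and pair the other inputs and outputs of each node arbitrarily. At most $2q$ old pairs are destroyed, and each lies on at most one old walk. All other old walks are unchanged, and at most $q$ requests are new. ■

**4.5 Putting it all together.** For each class $c$, maintain a routing of $h_c$ by Lemma 4.5 and a matching by Lemma 4.6. Store each object in its matched slot.

The imbalances $h_c$ do not depend on $\theta$, and demands in class $c$ are less than $2^{c+1}$. By Lemma 4.2, the expected cost is at most
$$\sum_c2^{c+1}\cdot8\sqrt L\,\|h_c\|\le48\sqrt L\cdot OPT(d).$$
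There are $O(\log N)$ classes, and each causes $O(kL\log N)$ writes per update. This proves Theorem 2.

## 5 Generalizations

We extend the lower bound to slightly larger caches, and then give upper bounds for arbitrary networks and for shared objects.

**5.1 Larger caches.** The example of Section 3 fills every cache exactly. A scaled version tolerates some extra space.

THEOREM 3. *Let $r$, $L$, and $u$ be positive integers, and let $\Delta=4(64r)^L$. Consider a path with $\Delta$ unit edges and capacity $u$ at every node. Every algorithm with recourse $r$ has ratio at least $\sqrt{L/512}$, even if it may store $(1+\frac1{8\Delta})u$ objects at each node while the optimum stores $u$. As in Theorem 1, the algorithm may be randomized and know the sequence.*

For $u=8\Delta$, the algorithm has one extra slot per node and $N=O(\Delta^2)$. The bound is then still $\Omega(\sqrt{\log N/\log (2r)})$.

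**Proof:** Replace each object of Section 3 by $u$ objects. There are at most $4uLT$ transfers and $9uLT$ updates. The optimum at a checkpoint is at most $u\Delta\sqrt{L/2}$.

Link each object to its nearest copy, breaking ties in a fixed order. A link changes only if the object is transferred or one of its copies is written or discarded. There are no more discards than writes, so $\mathbf E[Z]\le2(4+18r)uLT\le44ruLT$.

Let $m(v)$ be the number of links ending at $v$ at a checkpoint. The numbers $m(v)-u$ sum to zero, and each is at most $u/(8\Delta)$. Since $0\le\phi_i\le\Delta/4$,
$$\Bigl|\sum_v(m(v)-u)\phi_i(v)\Bigr|\le(\Delta+1)\cdot\frac{u}{8\Delta}\cdot\frac\Delta4\le\frac{u\Delta}{16}.$$
The calculation in Lemma 3.3 now gives $\sigma_i(\tau)\sum_{e\in A_\tau}\gamma_i(e)\ge7u\Delta/16$. By Lemma 3.4,
$$3\,\mathbf E[C]\ge\Bigl(\frac7{16}-\frac{44}{128}\Bigr)uLT\Delta=\frac{3}{32}\,uLT\Delta.$$
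The ratio is therefore at least $(L/32)/\sqrt{L/2}=\sqrt{L/512}$. ■

**5.2 Arbitrary networks.** To remove the restriction to trees, we need only replace Lemma 4.5. We rebuild at geometrically spaced intervals, in the manner of Bentley and Saxe [3]. Let $t_i=k^{L-i}$ for $0\le i\le L$, so that $t_0\ge N$ and $t_L=1$.

THEOREM 4. *For private objects in any metric network and every positive integer $L$, there is a deterministic polynomial-time online algorithm with ratio $12L$ and recourse $O(LN^{1/L}\log N)$.*

**Proof:** Fix a class, write $h$ for its imbalance, and measure time in shifts. We keep imbalances $h^0=0,h^1,\dots,h^L$, all initially zero. For $i\ge1$, whenever the time is a multiple of $t_i$, let $h^i$ minimize $\|\cdot\|$ among the imbalances within $t_i-1$ shifts of $h$. This is a minimum-cost flow problem in which up to $t_i-1$ units travel for free.

Until the next recomputation, the current $h$ remains one of the candidates in this minimization. Hence $\|h^i\|\le\|h\|$ at all times. Also $h^L=h$. Our routing is the union of optimal routings of the differences $h^i-h^{i-1}$, and its cost is at most $2L\|h\|$.

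Each $h^i$, including $h^0$, is within $O(t_i)$ shifts of $h$. Thus the routing of $h^i-h^{i-1}$ has $O(t_{i-1})$ arcs. It is replaced once every $t_i$ shifts, since $t_i$ divides $t_{i-1}$. Over all $i$, this amounts to $O(kL)$ arc changes per shift on average. Lemmas 4.2 and 4.6 complete the proof as in Section 4.5. ■

**5.3 Shared objects.** We now allow any number of nodes to request the same object.

THEOREM 5. *For data placement with uniform-length objects in any metric network and every positive integer $L$, there is a deterministic polynomial-time online algorithm with ratio $72\cdot5^L$ and recourse $O(LN^{1/L}\log N)$.*

The first lemma repairs a placement after a few entries change. The second finds a placement whose cost stays comparable to the optimum during the next few updates.

LEMMA 5.1. *Let $d$ and $d'$ have total demand at most $N$ and differ in at most $t$ entries. Given placements $P$ for $d$ and $O$ for $d'$, one can compute in polynomial time a placement $P'$ that differs from $P$ in at most $t(2+\log N)$ slots and satisfies*
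$$cost(P',d')\le5\,cost(P,d)+4\,cost(O,d').$$

**Proof:** Call an entry *common* if $d$ and $d'$ give it the same positive value. Let $C_P$ and $C_O$ be the costs of the common entries under $P$ and $O$. For a copy $p$ in $P$, let $w(p)$ be the common demand that it serves. If $w(p)>0$, let $o(p)$ be a copy of the same object in $O$ that is nearest to $p$. The triangle inequality gives
$$\Gamma:=\sum_{p:\,w(p)>0}w(p)\,dist(p,o(p))\le C_P+C_O.$$

Group these copies by the value of $o(p)$. The *leader* of a group is a member nearest to $o(p)$. For a leader $p$, let $W(p)$ be the total of $w$ over its group. Redirecting all common demand to the leaders adds at most $2\Gamma$ to its cost, and
$$\sum_{p\text{ leader}}W(p)\,dist(p,o(p))\le\Gamma.\tag{5.1}$$

Let $R$ be the set of copies that serve the remaining positive entries of $d'$ in $O$. Then $|R|\le t$. We write each copy of $R$ into the slot that it occupies in $O$, and relocate the displaced leaders as follows.

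If a leader $p$ has $o(p)\in R$, its group will use $o(p)$, and $p$ is no longer needed. For every other leader $p$, draw an arc from its slot to the slot of $o(p)$. All in-degrees and out-degrees are at most one, and the slots of $R$ have in-degree zero. Hence these slots start disjoint maximal paths.

Consider one such path $s_0,\dots,s_q$. For $i<q$, slot $s_i$ holds a leader $p_i$, while $s_q$ holds no needed leader. If $q=0$, nothing has to move. Otherwise, begin with $i=0$. Let $j$ be the first index with $i<j<q$ and $W(p_j)<W(p_i)/2$, or let $j=q$ if there is none. Move $p_i$ to $s_j$, and if $j<q$, repeat with the displaced leader $p_j$.

Since $1\le W\le N$, at most $1+\log N$ leaders move, and at most $2+\log N$ slots of the path change. Every other slot keeps its contents. By the choice of $j$, each move satisfies
$$W(p_i)\,dist(s_i,s_j)\le2\sum_{i\le x<j}W(p_x)\,dist(s_x,s_{x+1}).$$

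Different moves charge different arcs. By (5.1), these moves and the redirections to $R$ together add at most $2\Gamma$. The common entries therefore cost at most $C_P+4\Gamma\le5C_P+4C_O$. The other entries cost no more than they do in $O$. ■

The next lemma uses two published results. The first is the $20.5$-approximation algorithm for data placement [1]. The second is Swamy's polynomial-time $24$-approximation algorithm for *matroid median with penalties* [16]. In that problem, the open facilities must be independent in a matroid, and each client pays either its demand-weighted distance to an open facility or its own penalty.

Data placement with a penalty for each unserved entry is a special case. Take one copy of the metric for each object, with the copies far apart, and use the partition matroid given by the capacities.

LEMMA 5.2. *Given $d$ and an integer $t\ge1$, one can compute in polynomial time a demand function $\hat d$ and a placement $O$ for it with the following properties. The function $\hat d$ is obtained by zeroing at most $48t$ entries of $d$, and $\hat d=d$ if $t=1$. Moreover, $cost(O,\hat d)\le72\,OPT(d')$ for every $d'$ that differs from $d$ in fewer than $t$ entries.*

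**Proof:** For $t=1$, use [1]. Otherwise, let $C^*$ be the least optimum obtainable by zeroing fewer than $t$ entries of $d$. Zeroing the entries on which $d$ and $d'$ differ shows that $C^*\le OPT(d')$.

With penalty $\lambda$ for each entry, the algorithm of [16] leaves some number $q$ of entries unserved and has access cost $C$, where
$$C+\lambda q\le24(C^*+\lambda t).$$
If $C^*>0$, a power of two $\lambda\in[C^*/t,\,2C^*/t]$ gives $q\le48t$ and $C\le72C^*$. If $C^*=0$, any $\lambda>0$ for which $24\lambda t$ is below the least positive distance gives $q\le24t$ and $C=0$.

Only polynomially many powers of two need to be tried. Among the results with $q\le48t$, choose one of least access cost, and zero its unserved entries. ■

**Proof of Theorem 5:** Measure time in updates, with $t_i$ as in Section 5.2. Keep demand functions $d^0,\dots,d^L$ and placements $P^0,\dots,P^L$, all initially zero or empty. The pair $(d^0,P^0)$ never changes.

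After an update, process in increasing order the indices $i\ge1$ for which $t_i$ divides the time. Apply Lemma 5.2 to the current $d$ with $t=t_i$, obtaining $d^i$ and $O^i$. Then apply Lemma 5.1 to $P^{i-1}$ and $O^i$, obtaining $P^i$. Output $P^L$, noting that $d^L=d$.

At any time, fewer than $t_i$ updates have occurred since level $i$ was computed, and level $i-1$ has not changed since then. Therefore
$$cost(P^i,d^i)\le5\,cost(P^{i-1},d^{i-1})+4\cdot72\,OPT(d).$$
It follows that $cost(P^L,d)\le72(5^L-1)\,OPT(d)$.

Each $d^i$ differs from $d$ in $O(t_i)$ entries, so $P^i$ differs from $P^{i-1}$ in $O(t_{i-1}\log N)$ slots. Suppose that $i$ is the smallest index processed in an update. Since the $t_j$ decrease geometrically, the old and new outputs both differ from $P^{i-1}$ in $O(t_{i-1}\log N)$ slots. This case occurs at most once every $t_i$ updates. Summing over $i$ gives recourse $O(kL\log N)$. ■

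## 6 Concluding remarks

The constant-factor guarantee for static data placement can be maintained under changing demands with recourse $O(N^\epsilon)$ for every fixed $\epsilon>0$, but not with recourse $N^{o(1)}$. We have determined the tradeoff up to constant factors only for randomized algorithms with private objects in trees, and for $\log^4N\le r\le N$.

For recourse about $N^{1/L}$ in arbitrary networks, the lower bound is $\Omega(\sqrt L)$, while our upper bounds are $O(L)$ for private objects and $O(5^L)$ for shared objects. We do not know whether $O(\sqrt L)$ is achievable in these cases, or by a deterministic algorithm in trees. It would also be useful to determine the tradeoff when the caches are enlarged by a constant factor, a range in which Theorem 3 gives no superconstant bound.
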